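\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diam}{\mathop{\mathrm{diam}}}

\begin{document}

\title{Global Convergence of Random Pairwise Gossip on $CAT(\kappa)$ and More General Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In random pairwise gossip on a metric space, two neighboring agents repeatedly replace their data by a midpoint. Bellachehab and Jakubowicz proved that this leads to consensus in $CAT(\kappa)$ spaces, $\kappa>0$, when the initial data have diameter less than $\pi/(2\sqrt\kappa)$. We remove the condition on the initial data. On every connected network, the same algorithm converges from every initial state, almost surely and exponentially fast in mean square, in every bounded complete geodesic $CAT(\kappa)$ space. This includes all closed Riemannian manifolds. More generally, it suffices that balls be asymptotically convex at small and at large scales, and neither requirement can be dropped. We also estimate the time that $N$ agents need to reach the local regime in a bounded $CAT(\kappa)$ space. It is at most $\exp(O(N^3))$ on every network. On the ring, its worst-case value is $\exp(\Theta(N^2))$ for every closed manifold. The main tool is a finite sequence of links, depending only on the network, that halves the diameter of any configuration in any geodesic space.
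\end{abstract}

\section{Introduction}

Agents in a network often have to agree on a common value while talking only to their neighbors. For vector data, random pairwise gossip \cite{boyd} solves this problem: at each round one link is drawn and its two ends average their values. Directions, rotations and subspaces cannot be averaged in this way, but two such objects still have a midpoint. Bellachehab and Jakubowicz \cite{BJ} analyzed the resulting Random Pairwise Midpoint algorithm. They proved almost sure convergence to consensus, at exponential speed, in complete $CAT(0)$ spaces \cite[Theorems 1 and 2]{BJ}. They obtained the same conclusions in complete $CAT(\kappa)$ spaces with $\kappa>0$, provided the initial data have diameter less than $\pi/(2\sqrt\kappa)$ \cite[Theorems 3 and 4]{BJ}. On a sphere, the agents must therefore agree to within a right angle before they start.

Convexity restrictions of this kind are common. Matei, Somarakis and Baras \cite{matei} study gossip in metric spaces with a global convexity structure. The guarantees of Tron, Afsari and Vidal \cite{tron} for synchronous gradient descent are local in positive curvature. The recent contraction theorem of Nguyen and Uribe \cite{nguyen} for Fr\'echet mean consensus again assumes a domain of diameter less than $\pi/(2\sqrt\kappa)$, and the barycenter estimates of \cite{boukhateb} reach balls of that radius. For gradient flows some restriction is unavoidable: Markdahl \cite{markdahl} shows that they can be multistable on multiply connected manifolds.

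The closest global results concern the circle. Sarlette, Tuna, Blondel and Sepulchre \cite{STBS} proved that random link selection gives almost sure global synchronization there, for a directed and an undirected form of gossip; see also \cite[Section 6.2]{SS}. Their directed rule, in the version where an agent simply copies a neighbor, works on any set, but it is a different algorithm from the one studied here. Gantert, Heydenreich and Hirscher \cite{compass} study geodesic averaging of circle-valued opinions on paths, rings and $\mathbb Z$. From \cite{STBS} we take the strategy of exhibiting a favorable finite sequence of links and waiting for it to occur.

The difficulty is to find such a sequence in a general space, where an update can increase the diameter, midpoints can be non-unique, and they can depend discontinuously on the endpoints. We show that the triangle inequality is enough: each connected graph has a sequence of links that halves the diameter in \emph{every} geodesic space, whichever midpoints are chosen. This leads to global convergence under a condition that involves only very small and very large scales (Theorem~\ref{thm:global}). In particular, the hypothesis on the initial data in \cite{BJ} can be deleted in every bounded geodesic $CAT(\kappa)$ space. For these spaces we then bound the length of the transient phase on every graph (Theorem~\ref{thm:time}), and show that on the ring the bound is sharp up to the constant in the exponent (Theorem~\ref{thm:ring}).

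Sections~\ref{sec:framework} and~\ref{sec:algo} set up the model and the algorithm. Section~\ref{sec:conv} contains the convergence results. Section~\ref{sec:examples} gives examples and counterexamples, and Section~\ref{sec:conclu} concludes. The Appendix collects the facts about $CAT(\kappa)$ spaces that we use.

\section{Framework}\label{sec:framework}

\subsection{Notations}
Let $(\M,d)$ be a metric space and $V$ a set of $N\ge2$ agents. For a configuration $x\in\M^V$ and a nonempty $S\subset V$, put
\[
D_S(x)=\max_{u,v\in S}d(x_u,x_v),\qquad D(x)=D_V(x),\qquad
\sigma^2(x)=\frac1N\sum_{\{u,v\}\subset V}d(x_u,x_v)^2 .
\]
The variance $\sigma^2$ is the one used in \cite{BJ}. It satisfies $D^2/N\le\sigma^2\le ND^2/2$. A \emph{consensus state} is a configuration with $D(x)=0$.

\subsection{Network and communication}
The agents are the vertices of an undirected graph $G=(V,E)$. A set of vertices is called connected if it induces a connected subgraph. The edge $e=\{u,v\}$ has weight $c_e=1/\deg(u)+1/\deg(v)$, so that $c_e\ge1/N$ and $\sum_ec_e=N$. Time is discrete, and $e_k$ is the edge that is active at round $k\ge1$. We use the communication model of \cite{boyd,BJ} throughout.

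\begin{assum}\label{as:net}
$G$ is connected, and the edges $e_k$ are independent with $\Prob[e_k=e]=c_e/N$.
\end{assum}

\subsection{Data}
The space $\M$ is always complete and geodesic. A \emph{midpoint} of $x$ and $y$ is any point $m$ with $d(x,m)=d(y,m)=d(x,y)/2$. Midpoints exist but need not be unique. Each of them satisfies
\begin{equation}\label{eq:tri}
d(m,z)\le\min\{d(x,z),d(y,z)\}+\tfrac12d(x,y)\qquad\text{for all }z\in\M .
\end{equation}

\begin{defn}
For $t>0$, let $\theta(t)$ be the least number $\theta\ge1$ such that $d(m,z)\le\theta t$ whenever $\diam\{x,y,z\}\le t$ and $m$ is a midpoint of $x$ and $y$.
\end{defn}

By \eqref{eq:tri}, $\theta(t)\le3/2$. If balls of radius $t$ are convex, then $\theta(t)=1$.

\section{Algorithm}\label{sec:algo}

To \emph{update} the edge $\{u,v\}$ is to replace both $x_u$ and $x_v$ by one and the same midpoint of these two points. The Random Pairwise Midpoint algorithm \cite{BJ} starts from $X_0\in\M^V$ and obtains $X_k$ from $X_{k-1}$ by updating $e_k$. By the definition of $\theta$,
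\begin{equation}\label{eq:step}
D(X_k)\le t\quad\Longrightarrow\quad D(X_{k+1})\le\theta(t)\,t\le\tfrac32t .
\end{equation}

\begin{rem}
We take $X_0$ deterministic and let the midpoint used at round $k$ be any function of $e_1,\dots,e_k$. We call this choice a \emph{midpoint rule}. Then $X_k$ takes finitely many values, so no measurability question arises. Given the first $k$ edges, the future is a run of the algorithm from $X_k$ with another midpoint rule. Estimates that are uniform in the initial state and the rule can therefore be iterated.
\end{rem}

\section{Convergence results}\label{sec:conv}

\subsection{Geodesic spaces}

We begin with a deterministic comparison between configurations in $\M$ and configurations on the real line. Let $H$ be a finite graph, not necessarily connected, with vertex set $I$. A \emph{word} is a finite sequence of edges of $H$. An \emph{execution} of a word updates these edges in order, with arbitrary midpoints.

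\begin{defn}
A configuration $x\in\M^I$ is \emph{$\eta$-dominated} by $\xi\in\mathbb R^I$ if
\[
d(x_i,x_j)\le|\xi_i-\xi_j|+\eta\qquad\text{for all }i,j\in I .
\]
We write $\xi\rightsquigarrow\xi'$ if for every $\varepsilon>0$ there are $\eta>0$ and a word with the following property. In every geodesic space, every execution of the word that starts $\eta$-dominated by $\xi$ ends $\varepsilon$-dominated by $\xi'$.
\end{defn}

This relation is reflexive. It is transitive: choose the second word first, and use its $\eta$ as the $\varepsilon$ of the first word. It also passes to limits. Indeed, if $\xi\rightsquigarrow\xi^n$ for all $n$ and $\xi^n\to\xi'$, take $n$ with $\|\xi^n-\xi'\|_\infty\le\varepsilon/3$ and reach $\xi^n$ with accuracy $\varepsilon/3$. This shows $\xi\rightsquigarrow\xi'$.

Call $S\subset I$ \emph{tight} for $\xi$ if no entry $\xi_i$, $i\in I$, lies strictly between $\min_S\xi$ and $\max_S\xi$. Nonempty subsets of tight sets are tight. Let $A_S\xi$ be the vector obtained from $\xi$ by replacing its entries on $S$ by their mean.

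\begin{lem}\label{lem:tight}
If $S$ is connected and tight for $\xi$, then $\xi\rightsquigarrow A_S\xi$.
\end{lem}

\begin{proof}
We use induction on $|S|$. The case $|S|=1$ is trivial.

Let $S=\{u,v\}$ with $\xi_u\le\xi_v$. Let $x$ be $\eta$-dominated by $\xi$, and update $\{u,v\}$ with midpoint $m$. Every other index $i$ has $\xi_i\le\xi_u$ or $\xi_i\ge\xi_v$. In the first case,
\[
d(x_i,m)\le d(x_i,x_u)+\tfrac12d(x_u,x_v)\le\frac{\xi_u+\xi_v}2-\xi_i+\frac32\eta .
\]
The second case is symmetric. So $\eta=2\varepsilon/3$ works.

Now let $|S|\ge3$, $\alpha=\min_S\xi$ and $\beta=\max_S\xi$. Let $v$ be a leaf of a spanning tree of $S$, and $u$ its neighbor in that tree. Then $S'=S\setminus\{v\}$ is connected. Call a vector \emph{split} if it is constant on $S'$, agrees with $\xi$ outside $S$, and its entries on $S$ lie in $[\alpha,\beta]$ and have the same sum as those of $\xi$. By induction $\xi\rightsquigarrow A_{S'}\xi$, and $A_{S'}\xi$ is split.

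Let $\zeta$ be split, with value $s$ on $S'$ and $t$ at $v$. Its entries outside $S$ avoid $(\alpha,\beta)$, so $\{u,v\}$ is tight for $\zeta$. The vector $A_{\{u,v\}}\zeta$ takes only the values $s$ and $(s+t)/2$ on $S$, so $S'$ is tight for it. Hence
\[
\zeta\rightsquigarrow A_{\{u,v\}}\zeta\rightsquigarrow A_{S'}A_{\{u,v\}}\zeta .
\]
The last vector is split, and its two values on $S$ differ by at most $|s-t|/2$. Iterating gives split vectors $\xi^n$ with $\xi\rightsquigarrow\xi^n$ and $\xi^n\to A_S\xi$.
\end{proof}

\begin{prop}[Halving word]\label{prop:word}
Every finite connected graph has a word such that, in every geodesic space, every execution of the word from any configuration $x$ ends at a configuration $x'$ with $D(x')\le D(x)/2$.
\end{prop}

\begin{proof}
We use induction on the number of vertices. For one vertex, take the empty word. Otherwise choose $v$ such that $V'=V\setminus\{v\}$ is connected, and let $w'$ be a halving word for $V'$, of length $n'$. Let $t=D(x)$. We may assume $t>0$, since consensus states are fixed.

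An update inside $V'$ multiplies $D_{V'}$ by at most $3/2$ and moves each agent by at most $D_{V'}/2$. So an execution of $w'$ that starts with $D_{V'}\le s$ moves each agent by at most $(3/2)^{n'}s$. After $j$ repetitions of $w'$ we thus have $D_{V'}\le2^{-j}t$, and no agent has moved by more than $2(3/2)^{n'}t$. Put $A=1+2(3/2)^{n'}$, which does not depend on $j$. In the metric $d/t$, the configuration is now $2^{-j}$-dominated by the vector $\xi$ equal to $A$ at $v$ and to $0$ elsewhere.

The set $V$ is tight for $\xi$, and $A_V\xi$ is constant. Lemma~\ref{lem:tight} with $\varepsilon=1/2$ provides some $\eta>0$ and a word $w''$. Fix $j$ with $2^{-j}\le\eta$. Then $j$ copies of $w'$ followed by $w''$ form a halving word.
\end{proof}

A halving word occurs at a positive rate. The next assumption limits what can be lost between its occurrences.

\begin{assum}\label{as:theta}
$\theta(t)\to1$ as $t\to0$, and $\theta(t)\to1$ as $t\to\infty$.
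\end{assum}

\begin{thm}[Global convergence]\label{thm:global}
Under Assumptions~\ref{as:net} and~\ref{as:theta}, there are $C<\infty$ and $\rho\in(0,1)$, depending only on $G$ and $\theta$, such that for every initial state and every midpoint rule,
\[
\E\,D(X_k)^2\le C\rho^kD(X_0)^2\qquad\text{for all }k\ge0,
\]
and $X_k$ converges almost surely to a consensus state. In particular,
\[
\limsup_{k\to\infty}\frac{\log\E\,\sigma^2(X_k)}k\le\log\rho<0 .
\]
\end{thm}

\begin{proof}
Fix a halving word of length $n$, and let $p>0$ be the probability that $e_1,\dots,e_n$ spell it. Choose $\zeta>1$ such that
\[
\alpha:=(1-p)\zeta^{2n}+p/4<1 .
\]
Then choose $0<t_0<t_1$ such that $\theta(t)\le\zeta$ for $t\le\zeta^nt_0$ and for $t\ge t_1$. Write $u=D(X_0)^2$, $u'=D(X_n)^2$, $u_i=t_i^2$ and $A=(3/2)^{2n}$. By \eqref{eq:step} and Proposition~\ref{prop:word},
\[
u'\le Au,\qquad\Prob[u'\le u/4]\ge p .
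\]
If $u\notin[u_0,u_1]$, then $n$ applications of \eqref{eq:step} give $u'\le\zeta^{2n}u$, and hence $\E u'\le\alpha u$.

To cover the range $[u_0,u_1]$ as well, we add a concave term. Choose $B>0$ with $pe^{3Bu_0/4}\ge2$, and put
\[
\varphi(u)=1-e^{-Bu},\qquad\beta=\frac{e^{-Bu_1}}{Au_1},\qquad\psi(u)=\varphi(u)+\beta u .
\]
If $u\notin[u_0,u_1]$, Jensen's inequality gives $\E\psi(u')\le\varphi(u)+\alpha\beta u$. If $u\in[u_0,u_1]$, then
\[
\E\varphi(u')\le1-pe^{-Bu/4}\le1-2e^{-Bu}\le\varphi(u)-e^{-Bu_1},
\]
while $\beta u'\le e^{-Bu_1}$, so $\E\psi(u')\le\varphi(u)$. Since $\beta u\le\psi(u)\le(B+\beta)u$, both cases yield
\[
\E\psi(u')\le\psi(u)-(1-\alpha)\beta u\le\Big(1-\frac{(1-\alpha)\beta}{B+\beta}\Big)\psi(u).
\]
Iterate this over blocks of $n$ rounds, and use \eqref{eq:step} in the last incomplete block. This proves the mean square bound.

It follows that $\sum_kD(X_k)$ has finite expectation, so it is almost surely finite. Each agent moves by at most $D(X_k)/2$ at round $k+1$, so its trajectory is almost surely a Cauchy sequence. The limits exist by completeness, and they coincide because $D(X_k)\to0$.
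\end{proof}

\begin{cor}\label{cor:catk}
The conclusions of Theorem~\ref{thm:global} hold in every bounded complete geodesic $CAT(\kappa)$ space with $\kappa>0$.
\end{cor}

\begin{proof}
Inequality \eqref{eq:conv} of the Appendix gives $\theta(t)=1$ for $t\le1/\sqrt\kappa$. Clearly $\theta(t)=1$ for $t\ge\diam\M$.
\end{proof}

\begin{rem}
In a $CAT(0)$ space $\theta\equiv1$, so Theorem~\ref{thm:global} also contains \cite[Theorems 1 and 2]{BJ}.
\end{rem}

\begin{rem}
On paths and rings, Theorem~\ref{thm:global} holds without Assumption~\ref{as:theta}. Let $\ell(x)=\sum_{\{u,v\}\in E}d(x_u,x_v)$. When all degrees are at most two, \eqref{eq:tri} shows that no update increases $\ell$. This monotonicity is used for the circle in \cite{compass}. Since $D\le\ell\le ND$, a fixed number of repetitions of a halving word halves $\ell$. Thus $\E\,\ell(X_k)^2$ decays exponentially, and the proof ends as above.
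\end{rem}

\subsection{Bounded $CAT(\kappa)$ spaces with $\kappa>0$}

The halving word is very long, so the proof above gives a poor dependence on $N$. In a $CAT(\kappa)$ space it is enough to apply Lemma~\ref{lem:tight} to sets of bounded size. We multiply the metric by $\sqrt\kappa$ so as to have $\kappa=1$.

\begin{assum}\label{as:cat}
$\M$ is $CAT(1)$, and $\bar D=\diam\M$ is finite.
\end{assum}

We are interested in the time
\[
\tau=\min\{k:D(X_k)\le1\}
\]
at which the network enters the local regime. Following \cite{BJ}, we measure local disagreement with $\chi(t)=1-\cos t$, which satisfies $2t^2/5\le\chi(t)\le t^2/2$ on $[0,1]$.

\begin{defn}
For a connected set $S\subset V$, put
\[
\Phi_S(x)=\frac1{|S|}\sum_{\{u,v\}\subset S}\chi(d(x_u,x_v)),\qquad
\Delta_S(x)=\sum_{e=\{u,v\}\in E,\ e\subset S}c_e\,d(x_u,x_v)^2 .
\]
Let $R(S)$ be the least constant such that $D_S(f)^2\le R(S)\Delta_S(f)$ for all real-valued configurations $f$.
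\end{defn}

Thus $R(S)$ is the largest effective resistance in the subgraph induced by $S$, with conductances $c_e$. By the Cauchy--Schwarz inequality, $R(S)\le r$ if any two vertices of $S$ are joined within $S$ by a path with $\sum1/c_e\le r$. In particular $R(S)\le N^2$. Along a shortest path of $G$ we have
\begin{equation}\label{eq:path}
\sum1/c_e\le3N,
\end{equation}
because each vertex of $G$ is adjacent to at most three vertices of the path, so the degrees along it sum to at most $3N$. Finally, taking $f_v=d(x_u,x_v)$ for each $u\in S$ shows that
\begin{equation}\label{eq:res}
D_S(x)^2\le R(S)\Delta_S(x)\qquad\text{for all }x\in\M^V .
\end{equation}

The next proposition follows the argument of \cite[Propositions 3 and 4]{BJ}, keeping a term that is discarded there.

\begin{prop}\label{prop:local}
Under Assumption~\ref{as:cat}, let $D_S(x)\le1$. Let $x'$ result from updating an edge $\{u,v\}\subset S$, and let $a=d(x_u,x_v)$. Then
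\[
D_S(x')\le D_S(x),\qquad\Phi_S(x')\le\Phi_S(x)-a^2/10 .
\]
\end{prop}

\begin{proof}
The first claim follows from \eqref{eq:conv}. Let $m$ be the midpoint, and let $z$ be the position of one of the other $|S|-2$ agents of $S$. Then $\cos d(m,z)\ge\cos1\ge1/2$, and \eqref{eq:cos} gives
\[
2\chi(d(m,z))-\chi(d(x_u,z))-\chi(d(x_v,z))\le-2\cos(d(m,z))\,\chi(a/2)\le-a^2/10 .
\]
The term of the pair $\{u,v\}$ decreases by $\chi(a)\ge2a^2/10$. Sum these bounds and divide by $|S|$.
\end{proof}

We now show that a group close to consensus can absorb a neighbor, however distant its value, in a number of updates that does not depend on the size of the group.

\begin{lem}\label{lem:absorb}
Under Assumption~\ref{as:cat}, there are integers $K,W\ge1$ and $\eta\in(0,1]$, depending only on $\bar D$, with the following property. Let $S$ be connected and let $v\notin S$ be adjacent to $S$. There is a word of length at most $W$ such that every execution from a configuration $x$ with $D_S(x)\le\eta$ ends at a configuration $x'$ with
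\[
D_{S\cup\{v\}}(x')\le1,\qquad\Phi_{S\cup\{v\}}(x')\le\Phi_S(x)+K/2 .
\]
\end{lem}

\begin{proof}
Take $K\ge\max\{2,2\bar D\}$. Choose a connected set $Q$ with $v\in Q\subset S\cup\{v\}$ and $|Q|=\min\{K,|S|+1\}$. Let $H$ consist of a spanning tree of $Q$ and an isolated vertex $o$. Let $\xi$ equal $\bar D$ at $v$ and $0$ elsewhere. Then $Q$ is tight for $\xi$, and Lemma~\ref{lem:tight} with $\varepsilon=1/2$ gives a tolerance $\eta$ and a word. There are finitely many rooted trees with at most $K$ vertices, so one $\eta\le1$ and one length bound $W$ serve for all of them.

For any $z\in S$, put $x_o=x_z$. The resulting configuration on $H$ is $\eta$-dominated by $\xi$. After the execution, the agents of $Q$ are therefore within $1/2$ of each other, and within $\bar D/|Q|+1/2$ of $x_z$. If $S\setminus Q$ is nonempty, then $|Q|=K$ and this last bound is at most $1$. The agents of $S\setminus Q$ have not moved, so $D_{S\cup\{v\}}(x')\le1$.

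The pairs of $S\cup\{v\}$ that avoid $Q$ contribute at most $\Phi_S(x)$ to $\Phi_{S\cup\{v\}}(x')$. There are at most $K(|S|+1)$ other pairs, and each has $\chi\le1/2$.
\end{proof}

Fix an ordering $v_1,\dots,v_N$ of the agents such that every $S_j=\{v_1,\dots,v_j\}$ is connected. Let $b_j$ be the total weight of the edges with exactly one end in $S_j$, and put
\[
b=\max_jb_j,\qquad R=\max_jR(S_j).
\]
Always $b\le N$. For a breadth-first ordering, $S_j$ contains a shortest path from $v_1$ to each of its vertices, so $R\le6N$ by \eqref{eq:path}. For the cyclic ordering of a ring, $b=2$ and $R\le N$. Let $h$ be the diameter of the graph $G$, and let $\lambda$ be the smallest nonzero eigenvalue of its Laplacian with edge weights $c_e/N$.

\begin{thm}[Convergence speed]\label{thm:time}
Under Assumptions~\ref{as:net} and~\ref{as:cat}, the following hold for every initial state and every midpoint rule.
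\begin{enumerate}
\item For all $k\ge0$ we have $\Prob[\tau>k]\le2e^{-k/T}$, where
\[
\log T=CN\min\{bR+\log N,\ h^2\log N\}
\]
and $C$ depends only on $\bar D$. In particular, $\E\tau$ is at most $e^{O(N^3)}$ on every graph, $e^{O(N^2)}$ on the ring, and $e^{O(N\log N)}$ on the complete graph.
\item Almost surely,
\[
\limsup_{k\to\infty}\frac{\log\sigma^2(X_k)}k\le-\gamma,\qquad
\gamma=\max\Big\{\frac1{8N^3},\ \frac{c_0\lambda}{\log^2N}\Big\},
\]
where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{thm}

\begin{proof}
1) Suppose that $\Prob[\tau\le n]\ge q$ for all initial states and rules, with $q\le1/2$. Then
\[
\Prob[\tau>k]\le(1-q)^{\lfloor k/n\rfloor}\le2e^{-qk/n}.
\]
It is therefore enough to find such $n$ and $q$ with $n/q\le T$.

We draw the edges under an auxiliary law $\mathbb Q$, in stages $j=1,\dots,N-1$. Stage $j$ has two parts.
\begin{itemize}
\item \emph{Waiting steps.} As long as $D_{S_j}>\eta$, draw an edge among those that do not have exactly one end in $S_j$, giving $e$ probability $c_e/(N-b_j)$.
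\item \emph{Forced steps.} Then play the word of Lemma~\ref{lem:absorb} for $S_j$ and $v_{j+1}$.
\end{itemize}
Waiting steps occur only for $j\ge2$. In that case $S_j$ contains an edge, so $b_j<N$.

By Proposition~\ref{prop:local} and Lemma~\ref{lem:absorb}, $D_{S_j}\le1$ throughout the waiting steps of stage $j$, and $D\le1$ when the last stage ends. Follow the potential $\Phi_{S_j}$ of the current stage. It starts at $0$, is nonnegative, does not increase at waiting steps, and increases by at most $K/2$ at each absorption. Its total decrease over all waiting steps is thus at most $KN/2$. By Proposition~\ref{prop:local} and \eqref{eq:res}, its conditional expected decrease at a waiting step of stage $j$ is at least
\[
\frac{\Delta_{S_j}}{10(N-b_j)}\ge\frac{\eta^2}{10R(N-b_j)} .
\]
Let $Z$ be the sum of $1/(N-b_j)$ over all waiting steps, where $j$ is the stage of the step. We obtain $\E_{\mathbb Q}Z\le5KNR/\eta^2$. Hence, with $\mathbb Q$-probability at least $1/2$,
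\[
Z\le Z_0:=10KNR/\eta^2 .
\]
On this event there are at most $NZ_0$ waiting steps, so the last stage ends within $n=\lceil NZ_0\rceil+NW$ rounds.

We compare the probabilities of such a finite edge sequence under $\Prob$ and $\mathbb Q$. A forced step contributes at least $N^{-2}$ to their ratio. A waiting step of stage $j$ contributes
\[
\frac{N-b_j}N\ge\exp\Big(-\frac b{N-b_j}\Big).
\]
None of these sequences is a prefix of another. Summing over them gives
\[
\Prob[\tau\le n]\ge q:=\tfrac12e^{-bZ_0}N^{-2NW}.
\]
Since $R\le N^2$, it follows that $\log(n/q)\le CN(bR+\log N)$.

For the other bound, use a breadth-first ordering, so that each $S_j$ induces a graph of diameter at most $2h$. Replace every waiting step by an update of an edge $\{u,v\}\subset S_j$ that maximizes $d(x_u,x_v)$. This distance is at least $\eta/(2h)$, so the potential drops by at least $\eta^2/(40h^2)$. The procedure is now deterministic and ends within $n=\lceil20KNh^2/\eta^2\rceil+NW$ rounds. Its edge sequence has probability at least $q=N^{-2n}$, and $\log(n/q)\le CNh^2\log N$.

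2) For $k\ge\tau$ we have $D(X_k)\le1$, hence $2\Phi_V\le\sigma^2\le5\Phi_V/2$. Moreover, $\Phi_V$ decreases in conditional expectation by at least $\Delta_V/(10N)$ per round. We bound $\Delta_V$ from below in two ways.

First, \eqref{eq:path} and \eqref{eq:res} give $\Delta_V\ge D^2/(3N)\ge4\Phi_V/(3N^2)$. Second, Bourgain's theorem \cite{bourgain} provides vectors $f_v$ in a Euclidean space with
\[
\frac{d(x_u,x_v)}{C_0\log N}\le\|f_u-f_v\|\le d(x_u,x_v),
\]
where $C_0$ is absolute. Therefore
\[
\frac{\Delta_V(x)}N\ge\frac{\Delta_V(f)}N\ge\lambda\sigma^2(f)\ge\frac{\lambda\sigma^2(x)}{(C_0\log N)^2}.
\]
For $c_0$ small enough we have $\gamma<1$, since $\lambda\le2$, and the two bounds give
\begin{equation}\label{eq:localrate}
\E[\Phi_V(X_{k+1})\mid e_1,\dots,e_k]\le(1-\gamma)\Phi_V(X_k)\qquad\text{on }\{\tau\le k\}.
\end{equation}
By part 1, $\tau$ is almost surely finite. So $(1-\gamma)^{-k}\Phi_V(X_{\tau+k})$ is a nonnegative supermartingale, and it is almost surely bounded.
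\end{proof}

\subsection{The ring}

A \emph{closed geodesic} of length $\Lambda>0$ is a $\Lambda$-periodic, locally isometric map $g:\mathbb R\to\M$. We show that a ring of agents spread along such a curve stays spread for a very long time. The gaps between consecutive agents follow the meteor process of Billey, Burdzy, Pal and Sagan \cite{meteor}, and we control them through finitely many Fourier coefficients.

\begin{prop}\label{prop:ring}
Let $\M$ be a $CAT(1)$ space with a closed geodesic $g$ of length $\Lambda$. Let $G$ be the ring $\mathbb Z/N\mathbb Z$, and let agent $i$ start at $g(i\Lambda/N)$. There are $c>0$ and $N_0$, depending only on $\Lambda$, such that for all $N\ge N_0$, all midpoint rules and all $k\ge0$,
\[
\Prob\big[D(X_n)\ge\pi/2\text{ for all }n\le k\big]\ge\big(1-e^{-cN^2}\big)^k .
\]
\end{prop}

\begin{proof}
On the ring the active edge is uniform. Give the edge $\{i,i+1\}$ a mass $\ell_i$, initially $1/N$. When this edge is drawn, add $\ell_i/2$ to each of $\ell_{i-1}$ and $\ell_{i+1}$, and set $\ell_i$ to $0$. The total mass remains $1$.

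Arcs of $g$ of length at most $\pi$ are geodesics, and points at distance less than $\pi$ have a unique midpoint (see the Appendix). In particular $\Lambda>\pi$. By induction on time, as long as all masses stay at most $1/\Lambda$, agent $i$ is at $g(y_i)$ for real numbers $y_i$ with $y_{i+1}-y_i=\Lambda\ell_i\le1$. The first $i>0$ with $y_i-y_0\ge\pi/2$ then has $y_i-y_0<\pi$, so $D\ge\pi/2$. It remains to bound from below the probability that all masses stay at most $1/\Lambda$.

Let $J=\lceil2\Lambda\rceil$ and $N\ge2J$. For $1\le m<J$ and $j\in\mathbb Z/N\mathbb Z$, put
\[
F_{m,j}=\sum_i\ell_i\cos\frac{2\pi m(i-j)}N .
\]
These quantities all vanish initially. The Fej\'er kernel $1+2\sum_{m=1}^{J-1}(1-m/J)\cos mt$ is nonnegative and equals $J$ at $t=0$. Hence
\[
J\ell_j\le1+2\sum_{m=1}^{J-1}\Big(1-\frac mJ\Big)F_{m,j}.
\]
So if all $F_{m,j}\le1/J$, then all $\ell_j\le2/J\le1/\Lambda$.

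Fix $F=F_{m,j}$, and let $F'$ be its value after one round. Put $\mu=1-\cos(2\pi m/N)$, so that $8/N^2\le\mu\le2\pi^2J^2/N^2$. If $\{i,i+1\}$ is drawn, then $F'-F=-\mu\ell_i\cos(2\pi m(i-j)/N)$. Given the current masses, we therefore have
\[
|F'-F|\le\mu,\qquad\E[F'-F]=-\mu F/N,\qquad\E[(F'-F)^2]\le\mu^2/N .
\]
Let $s=N^2/(8\pi^2J^3)$, so that $1/(\pi^2J^3)\le s\mu\le1/(4J)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E\,e^{s(F'-F)}\le1-\frac{s\mu}N(F-s\mu).
\]
If $F\ge1/(2J)$, the right side is at most $1-\delta$, where $\delta=1/(4\pi^2J^4N)$. If $F<1/(2J)$, then $e^{sF'}\le2e^{s/(2J)}$. Let $\Psi_k$ be the value of $\sum_{m,j}e^{sF_{m,j}}$ after $k$ rounds. We have shown that
\begin{equation}\label{eq:drift}
\E[\Psi_{k+1}\mid e_1,\dots,e_k]\le(1-\delta)\Psi_k+\delta U,\qquad U=\frac{2JN}{\delta}e^{s/(2J)} .
\end{equation}
Also $\Psi_0\le U$. For a suitable $c>0$ and all large $N$,
\[
Ue^{-s/J}=8\pi^2J^5N^2\exp\Big(-\frac{N^2}{16\pi^2J^4}\Big)\le e^{-cN^2}.
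\]

Let $\mathcal A_k$ be the event that $\Psi_n\le e^{s/J}$ for all $n\le k$. Then $\mathcal A_0$ is certain. We claim that $\E[\Psi_k\mid\mathcal A_k]\le U$ for all $k$. If this holds for $k$, then \eqref{eq:drift} gives $\E[\Psi_{k+1}\mid\mathcal A_k]\le U$. By Markov's inequality,
\[
\Prob[\mathcal A_{k+1}\mid\mathcal A_k]\ge1-e^{-cN^2}.
\]
Conditioning further on $\Psi_{k+1}\le e^{s/J}$ cannot increase the mean of $\Psi_{k+1}$, which proves the claim for $k+1$. Thus $\Prob[\mathcal A_k]\ge(1-e^{-cN^2})^k$. On $\mathcal A_k$, all $F_{m,j}$ stay at most $1/J$ up to round $k$, as required.
\end{proof}

\begin{thm}[Sharp order on the ring]\label{thm:ring}
Let $\M$ satisfy Assumption~\ref{as:cat} and contain a closed geodesic. On the ring with $N$ agents, put
\[
T_N=\sup\E\tau,\qquad L_N=\sup\ \limsup_{k\to\infty}\frac{\log\E\,\sigma^2(X_k)}k,
\]
with suprema over all initial states and midpoint rules. There are $c,C>0$, depending only on $\M$, such that for all large $N$,
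\[
e^{cN^2}\le T_N\le e^{CN^2},\qquad e^{-CN^2}\le-L_N\le e^{-cN^2}.
\]
\end{thm}

\begin{proof}
For the initial state of Proposition~\ref{prop:ring}, both $\Prob[\tau>k]$ and $N\E\,\sigma^2(X_k)$ are at least $(1-e^{-cN^2})^k$. After decreasing $c$, this gives the two inequalities involving $c$.

Conversely, Theorem~\ref{thm:time} applies with $T=e^{O(N^2)}$, and $\E\tau\le2(T+1)$. Splitting according to whether $\tau\le k/2$, and using \eqref{eq:localrate} together with $\Phi_V(X_\tau)\le N/4$, we get
\[
\E\,\sigma^2(X_k)\le N\bar D^2e^{-\lfloor k/2\rfloor/T}+N(1-\gamma)^{k/2}.
\]
Hence $-L_N\ge\frac12\min\{1/T,\gamma\}\ge e^{-CN^2}$.
\end{proof}

\begin{rem}
On the ring, the almost sure exponent of Theorem~\ref{thm:time} is at most $-1/(8N^3)$, whereas the worst-case mean square exponent is $-e^{-\Theta(N^2)}$. By \eqref{eq:localrate}, such slow decay in mean cannot occur for initial data of diameter at most $1$.
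\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Spheres, rotations and rigid motions}

Every closed connected Riemannian manifold of positive dimension is $CAT(\kappa)$ for some $\kappa>0$ and contains a closed geodesic (see the Appendix). After rescaling, Theorems~\ref{thm:global}--\ref{thm:ring} therefore apply to spheres, tori, Grassmannians and the groups $SO(n)$. In particular, in the experiments of \cite{BJ} on $S^2$ and $SO(3)$, convergence does not require the initial points to be sampled in a small region.

Theorem~\ref{thm:global} also covers unbounded spaces with positive curvature. Let $\M=\M_1\times\M_2$ with $d^2=d_1^2+d_2^2$, where $\M_1$ is a bounded $CAT(1)$ space and $\M_2$ is $CAT(0)$. Midpoints in $\M$ are pairs of midpoints. Inequality \eqref{eq:conv} and the convexity of $t^2$ give $\theta(t)=1$ for $t\le1$, and $\theta(t)^2\le1+(\diam\M_1)^2/t^2$ for all $t$. An example is the space $SO(3)\times\mathbb R^3$ of rigid motions.

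Likewise, suppose each side of every geodesic triangle lies within distance $\delta$ of the union of the other two. Then $\theta(t)\le1+\delta/t$. So all Gromov hyperbolic $CAT(\kappa)$ spaces satisfy Assumption~\ref{as:theta}.

\subsection{Two spaces where consensus fails}

We show that neither half of Assumption~\ref{as:theta} can be removed from Theorem~\ref{thm:global}. Both examples use midpoints for which \eqref{eq:tri} is nearly an equality. Put
\[
Y(x)=\sum_{\{u,v\}\subset V}\sqrt{d(x_u,x_v)} .
\]

\begin{lem}\label{lem:expand}
Let $G$ be the complete graph with $N\ge200$, and let $\delta\ge0$. Let $x$ satisfy $Y(x)>0$ and $Y(x)\ge2N^3\sqrt\delta$. Suppose that the midpoint $m$ chosen for each edge $\{u,v\}$ satisfies
\begin{equation}\label{eq:bad}
d(m,x_z)\ge\min\{d(x_u,x_z),d(x_v,x_z)\}+\tfrac12d(x_u,x_v)-\delta\qquad\text{for all }z\in V .
\end{equation}
Then the configuration $x'$ after one round satisfies $\E[1/Y(x')]\le(1-N^{-2})/Y(x)$.
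\end{lem}

\begin{proof}
Write $Y=Y(x)$. For $e=\{u,v\}$ and $z\notin e$, let $a=d(x_u,x_v)$, and let $a'\le a''$ be the distances from $x_z$ to $x_u$ and $x_v$. Put
\[
t(e,z)=2\sqrt{a'+a/2}-\sqrt{a'}-\sqrt{a''} .
\]
Since $a'+a/2\ge(a'+a'')/2$, concavity gives $t(e,z)\ge0$. Subadditivity of the square root gives $t(e,z)\le\sqrt{2a}$. If $a\ge a''$, the Cauchy--Schwarz inequality gives $\sqrt{a'}+\sqrt{a''}\le\sqrt3\sqrt{a'+a/2}$, so
\[
t(e,z)\ge(2-\sqrt3)\sqrt{a/2}\ge\sqrt a/6 .
\]
Apply this to a longest side of each triple of agents. As every pair lies in $N-2$ triples, we obtain $\sum_{e,z}t(e,z)\ge(N-2)Y/18\ge11Y$. Also, summing $\sqrt a\le\sqrt{a'}+\sqrt{a''}$ over $z$ shows that $\sqrt a\le Y/(N-1)$.

Put $g_e=\sum_zt(e,z)/Y$ and $l_e=(\sqrt a+2N\sqrt\delta)/Y$. The preceding bounds give
\[
0\le g_e\le2,\qquad l_e\le\tfrac12,\qquad\sum_eg_e\ge11,\qquad\sum_el_e\le\tfrac32 .
\]
If $e$ is updated, \eqref{eq:bad} yields $Y(x')\ge(1+g_e-l_e)Y$, and so $Y/Y(x')\le1-g_e/3+2l_e$. The average of this bound over the edges is at most $1-\frac23\binom N2^{-1}\le1-N^{-2}$.
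\end{proof}

\begin{prop}\label{prop:counter}
Let $G$ be the complete graph with $N\ge200$.
\begin{enumerate}
\item For all $\kappa>0$ and $\varepsilon>0$ there are a complete geodesic $CAT(\kappa)$ space, an initial state and a midpoint rule such that $D(X_k)\to\infty$ with probability at least $1-\varepsilon$.
\item There is a complete geodesic space of diameter $1$ in which, from every non-consensus state and for a suitable midpoint rule, almost surely $D(X_k)>2/3$ for infinitely many $k$.
\end{enumerate}
\end{prop}

\begin{proof}
1) Let $\Gamma_0$ be the graph $\mathbb Z$ with edges of length $1$. Form $\Gamma_{n+1}$ from $\Gamma_n$ by attaching, for every two vertices $p,q$ with $d(p,q)\ge2$, a new path of $d(p,q)$ unit edges from $p$ to $q$. This changes no distance in $\Gamma_n$. The union $\Gamma$ is a simple graph with unit edges. It is therefore complete, geodesic and $CAT(4\pi^2/9)$, and rescaling gives any $\kappa>0$.

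We check that \eqref{eq:bad} can always be arranged with $\delta=4$. If $d(x_u,x_v)<4$, any midpoint works. Otherwise, take a geodesic from $x_u$ to $x_v$, and let $p$ and $q$ be its first and last vertices. They are within distance $1$ of $x_u$ and $x_v$ respectively. Choose $n$ such that $\Gamma_n$ contains this geodesic and all the agents. Replace the part between $p$ and $q$ by the path attached in $\Gamma_{n+1}$, and let $m$ be the midpoint of the new geodesic. Then $m$ lies on the new path, at distance at least $d(x_u,x_v)/2-1$ from $p$ and from $q$. Every path in $\Gamma_{n+1}$ from $m$ to an agent passes through $p$ or $q$, which proves \eqref{eq:bad}.

Start with $Y(X_0)\ge4N^3/\varepsilon$, and stop the process
\begin{equation}\label{eq:super}
(1-N^{-2})^{-k}/Y(X_k)
\end{equation}
when $Y(X_k)<4N^3$. By Lemma~\ref{lem:expand}, the stopped process is a nonnegative supermartingale. By the maximal inequality, stopping occurs with probability at most $\varepsilon$. If it does not occur, \eqref{eq:super} is almost surely bounded, so $Y(X_k)\to\infty$.

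2) Let $\M$ be the Urysohn sphere (see \cite{sauer}). It is a complete metric space of diameter $1$ with the following extension property. If $Z\subset\M$ is finite and $f:Z\to[0,1]$ satisfies
\[
|f(z)-f(z')|\le d(z,z')\le f(z)+f(z')\qquad\text{for all }z,z'\in Z,
\]
then some $m\in\M$ has $d(m,\cdot)=f$ on $Z$. Take for $Z$ the set of positions of the agents, and
\[
f(z)=\min\big\{1,\ d(z,\{x_u,x_v\})+\tfrac12d(x_u,x_v)\big\}.
\]
The required inequalities follow from the triangle inequality, and $m$ is a midpoint of $x_u$ and $x_v$. In particular $\M$ is geodesic. With this rule a non-consensus state never becomes a consensus state, because $f(z)\ge(d(z,x_u)+d(z,x_v))/2$. Moreover, \eqref{eq:bad} holds with $\delta=0$ whenever $D(x)\le2/3$.

Fix $k_0$. Start \eqref{eq:super} at time $k_0$ and stop it when $D(X_k)>2/3$. As before, $Y(X_k)\to\infty$ almost surely on the event that it is never stopped. Since $\M$ is bounded, this event has probability zero.
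\end{proof}

The first space has $\theta(t)=1$ for small $t$, and the second has $\theta(t)=1$ for large $t$. The first also shows that boundedness cannot simply be omitted from Corollary~\ref{cor:catk}.

\section{Conclusion}\label{sec:conclu}

Random Pairwise Midpoint needs no condition on the initial data in bounded $CAT(\kappa)$ spaces, nor more generally in spaces whose balls are asymptotically convex at small and large scales. Positive curvature can still delay consensus: on a ring, in any closed manifold, the worst-case transient lasts $\exp(\Theta(N^2))$ rounds.

Two questions remain open. For the worst graph with $N$ vertices, we only know that the logarithm of the transient time is of order between $N^2$ and $N^3$. Also, our counterexamples rely on unfavorable choices among several midpoints, and we do not know whether Assumption~\ref{as:theta} can be removed when midpoints are unique.

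\appendix[$CAT(\kappa)$ metric spaces]

A geodesic space is $CAT(\kappa)$, $\kappa>0$, if in each geodesic triangle of perimeter less than $2\pi/\sqrt\kappa$, distances between points on the sides are at most the corresponding distances in a triangle with the same side lengths on the sphere of curvature $\kappa$. For $CAT(0)$, all triangles are compared with the Euclidean plane. We use the following standard facts.

\emph{Geodesics.} In a $CAT(1)$ space, points at distance less than $\pi$ are joined by a unique geodesic, and so have a unique midpoint. Local geodesics of length at most $\pi$ are geodesics \cite[Proposition II.1.4]{BH}.

\emph{Midpoints.} Let $x,y,z$ be points of a $CAT(1)$ space with $\diam\{x,y,z\}\le1$, and let $m$ be the midpoint of $x$ and $y$. Then \cite[Lemma 3]{BJ}
\begin{equation}\label{eq:cos}
\cos d(x,z)+\cos d(y,z)\le2\cos(d(m,z))\cos\frac{d(x,y)}2 .
\end{equation}
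Indeed, equality holds on the unit sphere, and $d(m,z)$ is at most its spherical counterpart. The left side equals
\[
2\cos\frac{d(x,z)+d(y,z)}2\,\cos\frac{d(x,z)-d(y,z)}2 .
\]
Since $|d(x,z)-d(y,z)|\le d(x,y)$ and $d(m,z)\le3/2$, it follows that
\begin{equation}\label{eq:conv}
d(m,z)\le\tfrac12\big(d(x,z)+d(y,z)\big).
\end{equation}
In a $CAT(0)$ space, \eqref{eq:conv} holds for all triples, by comparison with the plane.

\emph{Manifolds.} A Riemannian manifold with sectional curvature at most $\kappa_0$ is locally $CAT(\kappa_0)$, and $CAT(\kappa_0)$ implies $CAT(\kappa)$ for $\kappa\ge\kappa_0$ \cite[Theorems II.1A.6 and II.1.12]{BH}. If the manifold is closed, every sufficiently small triangle lies in a $CAT(\kappa_0)$ ball, so the manifold is $CAT(\kappa)$ for large $\kappa$. By the Lyusternik--Fet theorem, every closed Riemannian manifold of positive dimension contains a closed geodesic \cite{klingenberg}.

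\emph{Graphs.} A connected graph with edges of length $1$ is a complete geodesic space. It is $CAT(\kappa)$ if it has no cycle shorter than $2\pi/\sqrt\kappa$ \cite[I.1.9 and II.1.15]{BH}.

\end{document}
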